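\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.2cm,top=2.5cm,bottom=3.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}[thm]{Condition}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\Dc{{\mathcal D}_{\mathrm{const}}}
\def\Do{{\mathcal D}_{\mathrm{ol}}}
\def\Dr{{\mathcal D}_{\mathrm{res}}}
\DeclareMathOperator*{\osc}{osc}

\title{Brownian motion with a resetting boundary:\\ how much a time-dependent drift can gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a Brownian motion with drift on $(-\infty,B)$ that earns a running reward $f$ and is reset to $0$, at a penalty, when it reaches $B$. Nikitin optimized its ergodic reward over constant drifts for a linear reward on $[0,B)$. We ask how far this optimum can be improved without observing the current position. For bounded rewards with $f(x-B)\le f(x)$, we prove that no drift independent of the driving noise exceeds the supremum over constant drifts. The proof rests on a sharp lower bound for reflected Brownian motion: in the periodic regime generated by a smooth periodic drift of mean $-v<0$, the geometric time average of the probability of exceeding $y$ is at least $e^{-2vy}$.

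We then let the drift be planned anew at every reset. For non-trivial bounded rewards $f\ge0$ supported in $[0,B)$, this strictly raises the critical penalty, but by a factor less than $2.3$. Finally, if a reflecting boundary is placed at $0$, deterministic periodic drifts approach the maximum of any continuous non-negative reward.
\end{abstract}

\section{Introduction}

Optimization problems for a diffusion that is reset on hitting a boundary were studied by De Bruyne, Randon-Furling and Redner \cite{DRR21}. The process earns most near the boundary and pays a penalty for each hit. Nikitin \cite{N26} developed an ergodic control theory for such processes and treated two very different kinds of drift. An unrestricted feedback drift can avoid the boundary altogether and earn almost the essential supremum of the reward \cite[Th.~16]{N26}. A constant drift earns much less. On the half-line $(-\infty,B)$, with reset to $0$ and reward $\frac xB1_{[0,B)}(x)$, the optimal value over constant drifts is at most $\frac12$, and it vanishes once the penalty reaches $\frac{B^2}{3}$ \cite[Ex.~14]{N26}.

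A constant drift has two limitations: it does not vary in time, and it uses no observations. In this work we separate their effects. One might expect to profit from variation in time alone, for instance by pushing the process towards the boundary, waiting, and drawing it back. We show that in the half-line problem this never helps.

The question is related to Ross's conjecture \cite{R78} that fluctuations of the input rate make a queue longer. Rolski \cite{R81} proved a form of that conjecture by a convexity argument. Arguments of this kind compare expectations of increasing \emph{convex} functions of the workload. We have to compare bounded monotone functions, that is, tail probabilities at every level. Such a comparison was obtained in \cite{AFRS95} for Markov-modulated compound Poisson processes under monotonicity assumptions on the environment. Comparison results for Markov-modulated Brownian motion, in particular for exponential decay rates, are given in \cite{BK07}. We know of no earlier comparison at every level for Brownian motion with an arbitrarily modulated drift.

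Our contributions are the following. First, we prove this comparison, in a stronger logarithmic form for smooth periodic drifts. Second, we deduce that constant drifts are almost surely unimprovable among all drifts independent of the noise, for every non-negative penalty and every bounded reward with $f(x-B)\le f(x)$. Third, we bound the Green function of a Brownian motion killed at a moving boundary, uniformly over all continuous boundaries. In the example above, we obtain that observing the resets raises the critical penalty from $\frac{B^2}{3}$ to a value between $0.389B^2$ and $0.764B^2$; we do not determine this value exactly. Finally, we show that the example with a reflecting boundary \cite[Ex.~15]{N26} behaves in the opposite way: deterministic periodic drifts have the same optimal value as feedback drifts.

Section \ref{s:pre} defines the optimization problem. Sections \ref{s:ol} and \ref{s:res} state the results for open-loop drifts and for drifts revised at reset times, and Section \ref{s:ex} contains the two examples. The corresponding proofs are in Sections \ref{s:pol}, \ref{s:pres} and \ref{s:pex}.

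\section{Preliminaries} \label{s:pre}

Fix $B>0$. Let $W(\cdot)$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)_{t\ge0}$. A \emph{drift} is a real progressively measurable process $\mu(\cdot)$ with locally integrable paths. Its sign and size are unrestricted. Define
\[
g(t):=\int_0^t\mu(s)\,\mathrm ds,\quad X(t):=g(t)+W(t),\quad M(t):=\max_{0\le s\le t}X(s),\quad Q(t):=M(t)-X(t).
\]
The process $Q(\cdot)$ is a Brownian motion with drift $-\mu(\cdot)$ reflected at $0$. The process with drift $\mu(\cdot)$ that starts at $0$ and is reset to $0$ on reaching $B$, and its number of resets, are
\[
Z(t):=X(t)-BN(t),\qquad N(t):=\lfloor M(t)/B\rfloor .
\]
Let $T_0:=0$, and let $T_n\le\infty$ be the time of the $n$-th reset.

For a bounded Borel reward $f:(-\infty,B)\to\R$ and a penalty $P\ge0$, we use the pathwise objective functional of \cite{N26},
\[
J(\mu,f,P):=\limsup_{T\to\infty}\frac1T\left(\int_0^Tf(Z(t))\,\mathrm dt-PN(T)\right),
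\]
and write $I(\mathcal D,f,P):=\sup_{\mu\in\mathcal D}\E J(\mu,f,P)$. We compare three classes $\Dc\subset\Do\subset\Dr$.
\begin{itemize}
\item $\Dc$ consists of the constant drifts $\mu\equiv v>0$.
\item $\Do$ consists of the \emph{open-loop} drifts, whose whole path is $\mathcal F_0$-measurable. After a suitable choice of filtration, these are all drifts independent of $W(\cdot)$.
\item $\Dr$ consists of the drifts \emph{revised at reset times}: $\mu(t)=\mu_n(t-T_n)$ on $[T_n,T_{n+1})$, where $\mu_n$ is an $\mathcal F_{T_n}$-measurable random element of $L_{1,\mathrm{loc}}[0,\infty)$.
\end{itemize}

We will use the classical occupation densities of a Brownian motion with constant drift. If it starts at distance $z>0$ from a killing boundary, its expected occupation density at distance $y>0$ is
\begin{equation} \label{e:green}
\frac{e^{-2v(y-z)_+}-e^{-2vy}}{v},\qquad 2\min(y,z),\qquad \frac{e^{-2v(z-y)_+}-e^{-2vz}}{v}
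\end{equation}
for a drift $v>0$ towards the boundary, zero drift, and a drift $v>0$ away from the boundary, respectively. We also use the identity $\Prob(\sup_{t\ge0}(W(t)-vt)>y)=e^{-2vy}$.

\section{Main results for open-loop drifts} \label{s:ol}

\subsection{Optimality of constant drifts}

\begin{cond} \label{cond:f}
The reward $f$ is bounded and Borel, and $f(x-B)\le f(x)$ for all $x<B$.
\end{cond}
This covers all bounded non-decreasing rewards, and all bounded non-negative Borel rewards that vanish outside $[0,B)$. Define
\[
\psi(q):=\frac1B\int_{-q}^{B-q}f(x)\,\mathrm dx,\quad q\ge0,\qquad
R(v):=\int_0^\infty 2ve^{-2vq}\psi(q)\,\mathrm dq,\quad v>0.
\]
Under the constant drift $v>0$ the mean time between resets is $B/v$. The first formula in \eqref{e:green} with $z=B$ and the renewal--reward theorem (see also \cite[Th.~12]{N26}) give
\begin{equation} \label{e:const}
J(v,f,P)\stackrel{\text{a.s.}}{=}R(v)-\frac{Pv}{B}.
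\end{equation}

\begin{thm} \label{t:main}
Assume Condition \ref{cond:f} and let $P\ge0$. Then, for every $\mu\in\Do$,
\[
J(\mu,f,P)\stackrel{\text{a.s.}}{\le}\alpha:=\sup_{v>0}\left(R(v)-\frac{Pv}{B}\right).
\]
In particular, $I(\Do,f,P)=I(\Dc,f,P)$.
\end{thm}

\subsection{A lower bound for reflected Brownian motion}

Extend $W(\cdot)$ to a two-sided Brownian motion. Let $g:\R\to\R$ be continuous, with $g(t+L)=g(t)+vL$ for some $L,v>0$, and let $X:=g+W$. The reflected process in its periodic regime is
\[
Q^{g}(t):=\sup_{-\infty<s\le t}\big(X(s)-X(t)\big),\quad t\in\R.
\]
If $g$ is linear, then $\Prob(Q^g(t)>y)=e^{-2vy}$. The next theorem is the main step towards Theorem~\ref{t:main}.

\begin{thm} \label{t:log}
Let $\mu=g'$ be a deterministic $C^\infty$ function with period $L$ and mean $v>0$. Then, for every $y>0$,
\begin{equation} \label{e:log}
\frac1L\int_0^L\log\Prob\big(Q^g(t)>y\big)\,\mathrm dt\ \ge\ -2vy .
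\end{equation}
The inequality is strict unless $\mu$ is constant.
\end{thm}

Without the logarithm, the bound extends to non-periodic drifts, with an error that is uniform in the drift and in the initial state. For $q\ge0$, let
\[
Q_q(t):=\max(q,M(t))-X(t),\quad t\ge0,
\]
be the reflected process started at $q$.

\begin{thm} \label{t:finite}
There is a function $\varepsilon(L,y)\in[0,1]$, tending to $0$ as $L\to\infty$ for each $y>0$, with the following property. For all $q\ge0$ and all deterministic continuous $g:[0,L]\to\R$ with $g(0)=0$,
\[
\frac1L\int_0^L\Prob\big(Q_q(t)\le y\big)\,\mathrm dt\le1-e^{-2y\gamma/L}+\varepsilon(L,y),
\qquad\text{where }\gamma:=\Big(\max_{[0,L]}g-q\Big)_+ .
\]
\end{thm}

In the language of risk theory, an independent ergodic modulation of the drift cannot lower the Brownian ruin probability at any initial capital.

\begin{cor} \label{c:ruin}
Let $(\mu(t))_{t\in\R}$ be a measurable stationary ergodic process independent of $W(\cdot)$, with $\E|\mu(0)|<\infty$ and $\E\mu(0)=v>0$. Then
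\[
\Prob\left(\inf_{t\ge0}\Big(y+\int_0^t\mu(s)\,\mathrm ds+W(t)\Big)<0\right)\ge e^{-2vy},\quad y>0 .
\]
\end{cor}

\section{Main results for drifts revised at reset times} \label{s:res}

Between two resets, a drift in $\Dr$ acts as a deterministic moving boundary. The following bound holds for all such boundaries at once. Put
\[
\kappa:=1+3(4\pi)^{-1/3}<2.291 .
\]

\begin{thm} \label{t:green}
Let $b:[0,\infty)\to\R$ be deterministic and continuous, with $b(0)>0$, and let $\tau:=\inf\{t\ge0\,|\,W(t)=b(t)\}$. Then, for every Borel function $\varphi\ge0$,
\[
\E\int_0^\tau\varphi\big(b(t)-W(t)\big)\,\mathrm dt\le2\kappa\int_0^\infty y\,\varphi(y)\,\mathrm dy .
\]
\end{thm}

Define the \emph{critical penalty} of a class $\mathcal D$ by
\[
P^*(\mathcal D,f):=\sup\{P\ge0\,|\,I(\mathcal D,f,P)>0\}.
\]

\begin{thm} \label{t:res}
Let $f\ge0$ be a bounded Borel function that vanishes outside $[0,B)$, and suppose that $P_0:=2\int_0^B(B-x)f(x)\,\mathrm dx>0$. Then
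\[
P^*(\Dc,f)=P^*(\Do,f)=P_0<P^*(\Dr,f)\le\kappa P_0 .
\]
Moreover, for $\mu\in\Dr$ and $P>\kappa P_0$,
\begin{equation} \label{e:bounded}
\sup_{T\ge0}\left(\int_0^Tf(Z(t))\,\mathrm dt-PN(T)\right)<\infty\quad\text{a.s.}
\end{equation}
The constant $\kappa$ cannot be replaced, for all such $f$, by a number less than $\frac32(1-e^{-2})>1.29$.
\end{thm}

\begin{rem}
With $f=1_{[B-a,B)}$, $0<a\le B$, inequality \eqref{e:bounded} is a lower bound on the number of resets. Under any drift in $\Dr$, the long-run time spent within distance $a$ of the boundary is at most $\kappa a^2$ per reset. By \cite[Th.~16]{N26}, feedback drifts obey no bound of this kind.
\end{rem}

\section{Optimization examples} \label{s:ex}

We return to the two examples of \cite[Sec.~6]{N26}.

\begin{example} \label{exa:1}
Let $f(x):=\frac xB1_{[0,B)}(x)$. For every $P\ge0$,
\[
I(\Do,f,P)=\sup_{p>0}\left(\frac{2p^2-2p+1-e^{-2p}}{4p^2}-\frac{Pp}{B^2}\right),
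\]
which is the value found for constant drifts in \cite[Ex.~14]{N26}. The critical penalties satisfy
\[
P^*(\Do,f)=\frac{B^2}{3},\qquad 0.389\,B^2<P^*(\Dr,f)<0.764\,B^2 .
\]
\end{example}

In the second example the process is reflected at $0$. A strong negative pulse then brings it to a known position, so that observations become unnecessary.

\begin{example} \label{exa:2}
Let $Z(\cdot)$ be reflected at $0$ and reset to $0$ on reaching $B$, and define $J$ in terms of this process and its number of resets. Let $f\ge0$ be continuous on $[0,B]$ and let $P\ge0$. Then the supremum of $\E J(\mu,f,P)$ over deterministic periodic drifts equals $\max f$.
\end{example}

For $f(x)=x/B$ this supremum is $1$. Constant drifts, considered in \cite{DRR21} and \cite[Ex.~15]{N26}, earn at most $\frac12$, since their stationary densities decrease on $[0,B]$.

\section{Proofs of the results for open-loop drifts} \label{s:pol}

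\subsection{An auxiliary inequality}

In the proofs of Theorems \ref{t:log} and \ref{t:green} we take the value $s$ of a function as the independent variable and its slope $h$ as the unknown. This is the classical hodograph (Crocco) transformation. The next lemma converts information about slopes at fixed values into a bound on the value at a fixed point.

Fix $y>0$ and define, for $r>0$ and $h\ge0$,
\[
\Phi(r,h):=\int_r^\infty\log^+\frac{yh}{s}\,\mathrm ds .
\]
This function is $C^1$, vanishes for $h\le r/y$, and satisfies
\begin{equation} \label{e:Phi}
0\le\Phi\le yh,\qquad \Phi_r=-\log^+\frac{yh}{r},\qquad \Phi_h=\Big(y-\frac rh\Big)_+ .
\end{equation}
In particular, $\Phi(r,\cdot)$ is convex and Lipschitz.

\begin{lem} \label{l:level}
Let $h(t,s)\ge0$ be continuous on $[t_0,t_1]\times(0,\infty)$ and $C^1$ where it is positive. Let $\langle\cdot\rangle$ denote a fixed positive multiple of the integral over $t\in[t_0,t_1]$. Suppose that, for a constant $c$ and a continuous function $\beta\ge0$ on $(0,\infty)$,
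\[
\langle h(\cdot,s)\rangle\le c,\qquad \frac{\partial}{\partial s}\big\langle\Phi(r,h(\cdot,s))\big\rangle\le\beta(r),\qquad r,s>0 .
\]
If $a:[t_0,t_1]\to(0,s_0]$ is measurable and $\int_0^{a(t)}\frac{\mathrm ds}{h(t,s)}\le y$ for all $t$, then
\[
\langle a\rangle\le cy+\int_0^{s_0}\beta(s)\,\mathrm ds .
\]
Equality implies that $h(t,\cdot)$ is constant on $(0,a(t))$ for a.e.\ $t$.
\end{lem}

{\bf Proof}. Fix $t$ and write $a=a(t)$. By the inequality $\log x\ge1-1/x$ and the identity $\int_0^a\log(a/s)\,\mathrm ds=a$,
\begin{equation} \label{e:jensen}
\int_0^{s_0}\log^+\frac{yh(t,s)}{s}\,\mathrm ds\ge\int_0^a\left(1-\frac{a}{yh(t,s)}+\log\frac as\right)\mathrm ds\ge a .
\end{equation}
Equality forces $h(t,s)=a/y$ on $(0,a)$. Next, let $k(s):=\langle\Phi(s,h(\cdot,s))\rangle$. By \eqref{e:Phi} and the assumptions,
\[
0\le k(s)\le cy,\qquad k'(s)\le-\Big\langle\log^+\frac{yh(\cdot,s)}{s}\Big\rangle+\beta(s).
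\]
Integrating the last inequality over $(0,s_0)$ and using \eqref{e:jensen} proves the lemma.

\subsection{Proof of Theorem \ref{t:log}}

{\bf The equation for the tail}.
Let $G(t,y):=\Prob(Q^g(t)>y)$. By time reversal, $G(t,y)$ is the probability that the process
\[
r\mapsto y+\int_0^r\mu(t-r')\,\mathrm dr'+W(r),\quad r\ge0,
\]
ever becomes negative. The integral lies between $vr-C$ and $r\max\mu$ for some constant $C$. Hence
\begin{equation} \label{e:Gbounds}
e^{-2y\max\mu}\le G(t,y)\le e^{-2v(y-C)} .
\end{equation}
The function $G$ is $L$-periodic in $t$ and solves the Kolmogorov equation
\[
G_t=\tfrac12G_{yy}+\mu(t)G_y,\qquad G(t,0)=1 .
\]
By parabolic regularity it is smooth on $\R\times[0,\infty)$. The function $p:=-G_y\ge0$ solves the same differential equation and is not identically zero for any $t$. The strong maximum principle gives $p>0$ for $y>0$, and Hopf's lemma, applied to $1-G$, gives $p(t,0)>0$. By \eqref{e:Gbounds} and the interior gradient estimate, $p(t,y)\to0$ as $y\to\infty$, uniformly in $t$.

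{\bf Change of variables}.
Let $S:=-\log G$. For each $t$, the map $S(t,\cdot)$ is an increasing diffeomorphism of $[0,\infty)$. Let $Y(t,\cdot)$ be its inverse, and define the hazard rate at level $s$ by
\[
h(t,s):=S_y(t,Y(t,s))=e^s\,p(t,Y(t,s))>0 .
\]
Both $Y$ and $h$ are smooth and $L$-periodic in $t$. By \eqref{e:Gbounds}, $Y(t,s)\to\infty$ as $s\to\infty$, uniformly in $t$. Therefore
\begin{equation} \label{e:growth}
\max_t h(t,s)=o(e^s),\quad\text{as }s\to\infty .
\end{equation}
We have $S_t=\frac12(S_{yy}-S_y^2)+\mu S_y$ and $S_{yy}=hh_s$. Consequently,
\begin{equation} \label{e:Y}
Y_s=\frac1h,\qquad Y_t=-\frac{S_t}{S_y}=\frac{h-h_s}{2}-\mu(t).
\end{equation}
Equating the mixed derivatives of $Y$, we obtain an equation that does not contain the drift:
\begin{equation} \label{e:h}
\frac{2h_t}{h^2}=h_{ss}-h_s .
\end{equation}

{\bf Monotonicity in the convex order}.
Let $\langle\cdot\rangle$ be the mean over one period. Let $\phi$ be smooth, convex and Lipschitz, and put $m(s):=\langle\phi(h(\cdot,s))\rangle$. By \eqref{e:h},
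\[
m''-m'=\big\langle\phi''(h)h_s^2\big\rangle+2\Big\langle\frac{\phi'(h)}{h^2}\,h_t\Big\rangle=\big\langle\phi''(h)h_s^2\big\rangle\ge0,
\]
because $\phi'(h)h^{-2}h_t$ is the time derivative of a periodic function. Thus $e^{-s}m'(s)$ is non-decreasing. If $m'$ were positive at some point, then $m(s)$ would eventually exceed a positive multiple of $e^s$, contrary to \eqref{e:growth}. Hence $m$ is non-increasing. By uniform approximation, this holds for every convex Lipschitz $\phi$.

Taking $\phi(h)=\pm h$, we see that $\langle h(\cdot,s)\rangle$ does not depend on $s$. Averaging the second identity in \eqref{e:Y} then gives $\langle h(\cdot,s)\rangle=2v$. Taking $\phi=\Phi(r,\cdot)$, we see that Lemma \ref{l:level} applies with $c=2v$ and $\beta=0$. For $a(t):=S(t,y)$ we have
\[
\int_0^{a(t)}\frac{\mathrm ds}{h(t,s)}=Y(t,a(t))=y .
\]
The lemma, with $s_0:=\max a$, yields $\langle S(\cdot,y)\rangle\le2vy$, which is \eqref{e:log}.

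{\bf The case of equality}.
If equality holds, then by the lemma and continuity $h_s=0$ for all $t$ and all $s\le\min a$. By \eqref{e:h}, $h$ is constant on that strip. Since $Y(t,0)=0$, formula \eqref{e:Y} shows that $\mu=h/2$ is constant.

\subsection{Proof of Theorem \ref{t:finite}}

Suppose first that $g$ is continuous on $\R$ and $g(t+L)=g(t)+vL$ with $v>0$. Then
\begin{equation} \label{e:per}
\frac1L\int_0^L\Prob\big(Q^g(t)\le y\big)\,\mathrm dt\le1-e^{-2vy}.
\end{equation}
For smooth $g$ this follows from Theorem \ref{t:log} and Jensen's inequality. In general, we mollify $g$. This preserves $L$ and $v$, and a uniform change of $g$ by at most $\eta$ changes $Q^g$ by at most $2\eta$. So \eqref{e:per} holds with $y+2\eta$ on the right-hand side, for every $\eta>0$.

{\bf Construction of a periodic drift}.
Now let $g$, $q$, $\gamma$ be as in the theorem. Put $D:=L^{2/3}$ and $\delta:=L^{-1/3}$. We may assume that $y\le D/4$, setting $\varepsilon(L,y):=1$ otherwise. For $t\in[0,L]$, define
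\[
g^*(t):=\max\Big(q,\max_{[0,t]}g\Big),\qquad d(t):=g^*(t)-g(t),\qquad \widehat g(t):=\max\big(g(t),\,g^*(t)-D\big).
\]
Then $\widehat g\le q+\gamma$ on $[0,L]$ and $\widehat g(0)\ge q-D$. Extend $\widehat g$ continuously to $\R$ so that it is linear on $[L,L+1]$ and
\[
\widehat g(t+L+1)=\widehat g(t)+\gamma+3D,\quad t\in\R .
\]
Its mean slope is $v:=(\gamma+3D)/(L+1)$, and $\widehat g(L+1)\ge\max_{[0,L]}\widehat g+2D$. It follows that $\widehat g(0)-\widehat g(-s)$ is at least $2Ds$ for $s\in[0,1]$, at least $2D$ for $s\in[1,L+1]$, and at least $3Dn$ for $s\ge n(L+1)$, $n\ge1$. In particular, it is at least $D+Ds/(L+1)$ for all $s\ge1$. Hence
\[
\Prob\big(Q^{\widehat g}(0)>\delta\big)\le e^{-4D\delta}+e^{-2D^2/(L+1)} .
\]
Therefore the event
\[
\Omega_L:=\Big\{Q^{\widehat g}(0)\le\delta,\ \osc_{[0,L]}W\le D/4\Big\}
\]
has probability at least $1-\varepsilon_0(L)$, where $\varepsilon_0(L)\to0$ does not depend on $g$ or $q$.

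{\bf Comparison of the reflected processes}.
Let $\widehat X:=\widehat g+W$. Suppose that $\Omega_L$ occurs and that $Q_q(t)\le y$ for some $t\in[0,L]$. Since $|Q_q(t)-d(t)|\le\osc_{[0,L]}W$, we have $d(t)\le D/2$, and so $\widehat g(t)=g(t)$. Let $s\in[0,t]$. If $d(s)\le D$, then
\[
\widehat X(s)-\widehat X(t)=X(s)-X(t)\le Q_q(t)\le y .
\]
If $d(s)>D$, then $\widehat g(s)-\widehat g(t)\le d(t)-D\le-D/2$, and so $\widehat X(s)-\widehat X(t)<0$. Thus
\[
Q^{\widehat g}(t)\le Q^{\widehat g}(0)+\max_{0\le s\le t}\big(\widehat X(s)-\widehat X(t)\big)\le y+\delta .
\]
Applying \eqref{e:per} to $\widehat g$, with period $L+1$, we obtain
\begin{align*}
\frac1L\int_0^L\Prob(Q_q(t)\le y)\,\mathrm dt&\le\varepsilon_0(L)+\frac1L+1-e^{-2v(y+\delta)}\\
&\le1-e^{-2y\gamma/L}+\varepsilon_0(L)+\frac1L+\frac\delta y+\frac{6yD}{L}.
\end{align*}
In the last step we used $2v\delta e^{-2vy}\le\delta/y$ and $v\le(\gamma+3D)/L$. We take $\varepsilon(L,y)$ to be the minimum of $1$ and the sum of the last four terms.

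\subsection{Proof of Corollary \ref{c:ruin}}

Apply Theorem \ref{t:finite}, conditionally on $\mu$, with $q=0$ and $g(t):=\int_0^t\mu(-s)\,\mathrm ds$. By the ergodic theorem, $\gamma/L\to v$ a.s. Hence
\[
\liminf_{L\to\infty}\frac1L\int_0^L\Prob(Q_0(t)>y)\,\mathrm dt\ge e^{-2vy}.
\]
By stationarity and time reversal, $Q_0(t)$ has the law of $-\min_{0\le r\le t}\big(\int_0^r\mu(s)\,\mathrm ds+W(r)\big)$. So each probability under the integral is at most the ruin probability.

\subsection{Proof of Theorem \ref{t:main}}

Conditioning on $\mathcal F_0$, we may assume that $\mu$ is deterministic.

{\bf Reduction to the reflected process}.
Define
\[
F(x,q):=f\big(x-B\lfloor(x+q)/B\rfloor\big),\quad x\in\R,\ q\ge0 .
\]
Then $f(Z(t))=F(X(t),Q(t))$. The function $F$ is $B$-periodic in $x$, and its mean over a period is $\psi(q)$. By Condition \ref{cond:f}, $F$ is non-increasing in $q$. Hence $\psi$ is bounded, continuous and non-increasing, and $\rho:=-\mathrm d\psi$ is a finite measure on $(0,\infty)$ such that
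\begin{equation} \label{e:rho}
\psi(q)=\psi(\infty)+\int1_{\{q\le y\}}\,\rho(\mathrm dy),\qquad R(v)=\psi(\infty)+\int\big(1-e^{-2vy}\big)\,\rho(\mathrm dy).
\end{equation}
The second formula extends $R$ continuously to $v=0$, and $R(v)\le\alpha+Pv/B$ for all $v\ge0$.

{\bf Estimate on one block}.
Let $\ell:=\sqrt L$ and divide the time axis into blocks of length $\ell+L$. Consider one block and condition on the past at its start. Measure time from that start. Let $q$ be the initial value of $Q$, let $g$ and $W$ now denote the increments since the start, and put
\[
\gamma:=\Big(\max_{[0,\ell+L]}g-q\Big)_+ .
\]
All error terms below refer to $L\to\infty$ and are uniform in $g$ and in the initial state.

On the event $\{W(\ell)\le\ell\}$, which has probability $1-o(1)$, we have
\[
Q(\ell)\ge q':=(q-g(\ell)-\ell)_+ .
\]
Let $Q'$ be the reflected process started from $q'$ at time $\ell$ and driven by the subsequent increments of $X$. On the same event, $Q\ge Q'$ on $[\ell,\ell+L]$. The variable $W(\ell)$ is independent of $Q'$ and of these increments, and its law modulo $B$ tends to the uniform law in total variation. Therefore
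\[
\E f(Z(t))\le\E F(X(t),Q'(t))+o(1)=\E\psi(Q'(t))+o(1),\quad t\in[\ell,\ell+L].
\]
Theorem \ref{t:finite} applies to $Q'$ with the parameter
\[
\gamma':=\Big(\max_{[\ell,\ell+L]}g-g(\ell)-q'\Big)_+\le\gamma+\ell .
\]
By dominated convergence, $\int\varepsilon(L,y)\,\rho(\mathrm dy)\to0$. Using \eqref{e:rho}, we obtain
\begin{equation} \label{e:block}
\E\int_0^{\ell+L}f(Z(t))\,\mathrm dt\le LR(\gamma'/L)+o(L)\le\alpha(\ell+L)+\frac{P\gamma}{B}+o(L).
\end{equation}
Moreover, the increment of $M$ over the block equals
\begin{equation} \label{e:dM}
\Big(\max_{[0,\ell+L]}(g+W)-q\Big)_+\ge\gamma-\max_{[0,\ell+L]}|W| .
\end{equation}

{\bf Summation over blocks}.
Fix $L$. The block rewards minus their conditional expectations are bounded martingale differences, so their averages tend to $0$ a.s. The variables $\max|W|$ in \eqref{e:dM} are i.i.d.\ over the blocks, with mean $O(\sqrt L)$. Summing \eqref{e:block} and \eqref{e:dM}, and using $N\ge M/B-1$, we get
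\[
\limsup_{T\to\infty}\frac1T\left(\int_0^Tf(Z(t))\,\mathrm dt-PN(T)\right)\le\alpha+\varepsilon_1(L)\quad\text{a.s.}
\]
along the endpoints $T$ of the blocks, where $\varepsilon_1(L)\to0$ is deterministic. The same bound holds along all $T$, because $f$ is bounded and $PN(\cdot)$ is non-decreasing. Letting $L\to\infty$ gives $J(\mu,f,P)\le\alpha$ a.s. The equality of the two optimal values follows from \eqref{e:const}.

\section{Proofs of the results for drifts revised at reset times} \label{s:pres}

\subsection{Proof of Theorem \ref{t:green}}

It suffices to consider continuous $\varphi$ with compact support. We may also assume that $b$ is smooth: approximate it uniformly from above by smooth functions, which can only increase $\tau$, and use Fatou's lemma. Let $u(t,z)$ be the density of $b(t)-W(t)$ on the event $\{\tau>t\}$. We must show that $\int_0^\infty u(t,y)\,\mathrm dt\le2\kappa y$. By Brownian scaling, it is enough to treat $y=1$.

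{\bf Change of variables}.
The function $u$ is smooth on $(0,\infty)\times[0,\infty)$, is positive for $z>0$, and satisfies
\[
u_t=\tfrac12u_{zz}-b'(t)u_z,\qquad u(t,0)=0 .
\]
It is the Gaussian density of $b(t)-W(t)$ multiplied by the probability that a Brownian bridge satisfies a family of inequalities that are jointly affine in the bridge and in $z$. In particular, $u\le(2\pi t)^{-1/2}$. Marginals of log-concave functions are log-concave \cite{P73}. Imposing the inequalities at finitely many times and passing to the limit, we see that $u(t,\cdot)$ is log-concave. Thus $u_z>0$ to the left of the first maximum point of $u(t,\cdot)$, and $u_z\le0$ to its right.

For $0<s<\max_zu(t,z)$, let $h(t,s)$ be the value of $u_z$ at the first point where $u(t,\cdot)=s$. For all larger $s$, put $h(t,s):=0$. The function $h$ is smooth where it is positive. It is continuous everywhere, since $u_z$ vanishes at maximum points. The inverse $Y(t,\cdot)$ of the increasing part of $u(t,\cdot)$ satisfies $Y_s=1/h$ and $Y_t=b'-h_s/2$. Hence
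\begin{equation} \label{e:h2}
\frac{2h_t}{h^2}=h_{ss}\quad\text{on }\{h>0\}.
\end{equation}

{\bf Verification of the assumptions of Lemma \ref{l:level}}.
For $s>0$, the set $\{z\,|\,u(t,z)>s\}$ is a bounded interval, possibly empty. The drift term integrates to zero over it, so
\[
\frac{\mathrm d}{\mathrm dt}\int_0^\infty(u-s)_+\,\mathrm dz=\frac12\int_{\{u>s\}}u_{zz}\,\mathrm dz\le-\frac12h(t,s).
\]
Fix $0<t_0<t_1<\infty$ and let $\langle\cdot\rangle$ be the integral over $[t_0,t_1]$. Since the mass of $u(t,\cdot)$ is at most $1$, we obtain $\langle h(\cdot,s)\rangle\le2$.

Fix $r>0$ and put $m(s):=\langle\Phi(r,h(\cdot,s))\rangle\in[0,2]$. By one-sided mollification, $\Phi(r,\cdot)$ is a uniform limit of smooth convex functions $\phi$ that vanish on $[0,r]$ and satisfy $0\le\phi'\le\Phi_h(r,\cdot)$. For such $\phi$ the function $\phi(h(t,s))$ is smooth, and \eqref{e:h2} gives
\[
\frac{\mathrm d^2}{\mathrm ds^2}\langle\phi(h)\rangle\ge2\Big\langle\frac{\phi'(h)}{h^2}h_t\Big\rangle
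=2\int_{h(t_0,s)}^{h(t_1,s)}\frac{\phi'(x)}{x^2}\,\mathrm dx
\ge-2\int_r^\infty\frac{1-r/x}{x^2}\,\mathrm dx=-\frac1r .
\]
Therefore $m(s)+s^2/(2r)$ is convex. It follows that
\[
2\ge m(s+2\sqrt r)\ge m(s)+2\sqrt r\,m'(s)-2,
\]
and so $m'(s)\le2/\sqrt r$.

{\bf Conclusion}.
Let $s_0>0$ and $a(t):=\min(u(t,1),s_0)$. The function $u(t,\cdot)$ first takes the value $a(t)$ at a point $z\le1$, that is, $\int_0^{a(t)}\mathrm ds/h(t,s)\le1$. Apply Lemma \ref{l:level} with $y=1$, $c=2$ and $\beta(r)=2/\sqrt r$, and let $t_0\to0$, $t_1\to\infty$. We obtain
\[
\int_0^\infty u(t,1)\,\mathrm dt\le2+4\sqrt{s_0}+\int_0^\infty\big((2\pi t)^{-1/2}-s_0\big)_+\mathrm dt=2+4\sqrt{s_0}+\frac1{2\pi s_0}.
\]
For $s_0=(4\pi)^{-2/3}$, the right-hand side equals $2\kappa$.

\subsection{Proof of Theorem \ref{t:res}}

Put $\varphi(y):=f(B-y)$, so that $P_0=2\int_0^By\varphi(y)\,\mathrm dy$. Condition \ref{cond:f} holds, and by \eqref{e:rho},
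\[
\frac{BR(v)}{v}=\int_0^B\frac{1-e^{-2vy}}{v}\,\varphi(y)\,\mathrm dy\ \uparrow\ P_0,\quad\text{as }v\downarrow0 .
\]
Together with \eqref{e:const} and Theorem \ref{t:main}, this gives $P^*(\Dc,f)=P^*(\Do,f)=P_0$.

{\bf The upper bound}.
Let $\mu\in\Dr$. Put $\xi_n:=\int_{T_n}^{T_{n+1}}f(Z(t))\,\mathrm dt$, with $\xi_n:=0$ if $T_n=\infty$. Theorem \ref{t:green}, applied conditionally, shows that at any time during a cycle the expected reward in the rest of that cycle is at most $\kappa P_0$. Writing $\xi_n^2$ as twice an integral over ordered pairs of times, we get
\[
\E(\xi_n\,|\,\mathcal F_{T_n})\le\kappa P_0,\qquad\E(\xi_n^2\,|\,\mathcal F_{T_n})\le2(\kappa P_0)^2 .
\]
By the strong law of large numbers for martingales, $\limsup_n\frac1n\sum_{i=0}^n\xi_i\le\kappa P_0$ a.s. Hence $\sup_n\big(\sum_{i=0}^n\xi_i-Pn\big)<\infty$ a.s.\ for $P>\kappa P_0$. Since $\int_0^Tf(Z(t))\,\mathrm dt\le\sum_{i=0}^{N(T)}\xi_i$, this proves \eqref{e:bounded}, and therefore $P^*(\Dr,f)\le\kappa P_0$.

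{\bf The lower bounds}.
Suppose that the same deterministic drift is used in every cycle and that the mean cycle length is finite. By the renewal--reward theorem, $J>0$ a.s.\ whenever $P$ is less than the mean reward per cycle. So this mean reward is a lower bound for $P^*(\Dr,f)$.

Take any deterministic drift $\mu_0$ and any $t>0$. In each cycle, use $\mu_0$ up to time $t$, then the drift $-n^2$ for a time $1/n$, and then a constant drift $v>0$. The mean cycle length is finite. Given that no reset occurs by time $t$, with probability tending to $1$ as $n\to\infty$ the second stage ends, without a reset, at distance at least $B$ from the boundary. By \eqref{e:green}, the expected reward from any such point is $BR(v)/v$. Letting $n\to\infty$ and $v\to0$, we obtain
\begin{equation} \label{e:lower}
P^*(\Dr,f)\ge\E\int_0^{t\wedge T_1}f(Z(s))\,\mathrm ds+P_0\,\Prob(T_1>t),
\end{equation}
where the right-hand side is computed under $\mu_0$.

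First let $\mu_0=0$. By \eqref{e:green}, the expected reward before the next reset, starting at distance $z$, is $V(z):=2\int_0^B\min(y,z)\varphi(y)\,\mathrm dy$. We have $V\le V(B)=P_0$ and $V(0+)=0$. By the Markov property, the right-hand side of \eqref{e:lower} equals
\[
P_0+\E\Big(\big(P_0-V(B-Z(t))\big)1_{\{T_1>t\}}\Big)>P_0 .
\]

Next, let $z,w>0$, and let $\mu_0$ equal $(B-z)/\delta$ on $[0,\delta)$ and $-w$ afterwards. Letting $t\to\infty$ and then $\delta\to0$ in \eqref{e:lower}, and using \eqref{e:green}, we find
\begin{equation} \label{e:lower2}
P^*(\Dr,f)\ge\int_0^B\frac{e^{-2w(z-y)_+}-e^{-2wz}}{w}\,\varphi(y)\,\mathrm dy+\big(1-e^{-2wz}\big)P_0 .
\end{equation}
For $z=B$, $w=1/B$ and $f=1_{[0,\eta]}$, the ratio of the right-hand side to $P_0$ tends to $\frac32(1-e^{-2})$ as $\eta\to0$. This proves the last assertion.

\section{Proofs of the optimization examples} \label{s:pex}

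\subsection{Proof of Example \ref{exa:1}}

Here $\psi(q)=\frac12(1-q/B)_+^2$ and $P_0=B^2/3$. With $p:=vB$, integration gives
\[
R(v)=\frac{2p^2-2p+1-e^{-2p}}{4p^2}.
\]
The formula for the optimal value follows from Theorem \ref{t:main}. Theorem \ref{t:res} gives $P^*(\Do,f)=B^2/3$ and $P^*(\Dr,f)\le\kappa B^2/3<0.764\,B^2$. Inequality \eqref{e:lower2} with $z=B/2$ and $w=2/B$ gives
\[
\frac{P^*(\Dr,f)}{B^2}\ge\frac{5-13e^{-2}}{32}+\frac{1-e^{-2}}{3}=\frac{47-71e^{-2}}{96}>0.389 .
\]

\subsection{Proof of Example \ref{exa:2}}

Clearly $J\le\max f$. Fix $x\in(0,B)$ and $\eta>0$ such that $2\eta<x<B-3\eta$. For small $\delta>0$, let each period consist of three stages: drift $-B/\delta^2$ for a time $\delta^2$, drift $x/\delta^2$ for a time $\delta^2$, and zero drift for a time $\delta$. Call a period \emph{good} if the oscillation of $W$ over it is at most $\eta$, and \emph{bad} otherwise. Periods are bad independently, with a probability $p$ satisfying $p/\delta\to0$ as $\delta\to0$.

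If there is no reset in $(t_0,t]$, Skorokhod's formula gives
\[
Z(t)=\max\Big(Z(t_0)+X(t)-X(t_0),\ \max_{t_0\le s\le t}\big(X(t)-X(s)\big)\Big).
\]
Hence, in a good period, $Z\le\eta$ at the end of the first stage, whatever the initial state. For the rest of that period $Z\le x+2\eta$, and $Z\ge x-\eta$ throughout the third stage. If the preceding period was also good, then $Z\le x+3\eta<B$ during the first stage, so the period contains no reset.

In an arbitrary period, each reset after the first requires $X$ to rise by $B$, and hence $W$ to rise by at least $B-x>\eta$, on a new time interval. Let $U$ be the maximal number of non-overlapping subintervals of the period on which $W$ has such a rise. By the strong Markov property, $\Prob(U\ge k)\le p^k$. The number of resets in a period is at most $U$ plus the number of bad periods among it and its predecessor. For $p\le\frac12$, the strong law of large numbers now gives
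\[
J(\mu,f,P)\ge\frac{1-p}{1+2\delta}\,\min_{|z-x|\le2\eta}f(z)-\frac{4Pp}{\delta}\quad\text{a.s.}
\]
Let $\delta\to0$, then $\eta\to0$, and take the supremum over $x$.

\end{document}
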